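# A Nested Framework for High-Accuracy Convex Optimization under Relative Gradient Error, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how relative errors in the gradient change the cost of minimizing a smooth convex function to high accuracy. With exact gradients, cutting-plane methods reach accuracy $\varepsilon$ in dimension $d$ using $O(d\log(1/\varepsilon))$ queries. We show that for $d\ge2$ this rate survives no fixed relative error $\alpha>0$. Every randomized algorithm needs $\Omega(\log^d(1/\varepsilon))$ queries as $\varepsilon\to0$, and it needs $2^d$ queries already when $\log(1/\varepsilon)$ is of order $d\log(2d/\alpha)$. A recursive slicing algorithm attains the rate $\log^d(1/\varepsilon)$ whenever $\alpha$ is below a constant depending only on $d$. For errors that shrink with the accuracy, we nest cutting-plane solvers through re-centered quadratic penalties. A fixed number $k$ of layers tolerates $\alpha$ of order $\varepsilon^{1/(2k)}$ and uses $O((d\log(1/\varepsilon))^k)$ queries. This tradeoff is optimal. If $\alpha=\varepsilon^a$ and $1/(2a)$ is not an integer, the complexity at high accuracy is $(d\log(1/\varepsilon))^{\min\{d,\lceil 1/(2a)\rceil\}}$, up to constants depending on $a$ and a power of $\log 2d$.

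## 1 Introduction

Learning algorithms often work with inexact gradients. Compression, low-precision arithmetic and inexact inner solvers all produce errors whose size is proportional to the gradient itself [1, 2].

This paper concerns the standard model of such errors, due to Polyak [3]. We wish to minimize a smooth convex function $f$ on $\mathbb R^d$, and a query at $x$ returns an arbitrary vector $g$ with
$$
\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|. \tag{1}
$$
The error vanishes at a minimizer, so it sets no limit on the attainable accuracy $\varepsilon$. Vasin et al. [2] asked how the number of queries trades off against $\alpha$.

Oracle complexity has two classical regimes [4]. In the high-dimensional regime, the best rates are powers of $1/\varepsilon$ that do not involve $d$. In the high-accuracy regime, the best exact-gradient rate is $d\log(1/\varepsilon)$, attained by the center-of-gravity method [5].

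The first regime has received much attention under (1). Polyak [3] analyzed gradient descent, and Gannot [6] studied inexact methods in the frequency domain. Vasin et al. [2] retained acceleration for $\alpha$ up to the order of the inverse square root of the condition number. Tyurin et al. [7] reported acceleration on convex problems for $\alpha\lesssim\varepsilon^{1/4}$. Vasin and Gasnikov [8] proved that relative errors slow down all linear-span methods. Their hard oracles are affine, so $d+1$ unrestricted queries determine them completely.

Less is known in the second regime. Analyses with additive errors, such as those of Gladin et al. [9] and Kerger et al. [10], apply to (1) when $\alpha$ is at most of order $\varepsilon$. Karabag et al. [11] ran the ellipsoid method with coarse gradient directions. Their algorithm, however, chooses the coordinates in which the direction is resolved, whereas the norm in (1) is fixed. To our knowledge, it has been open whether $\mathrm{poly}(d,\log(1/\varepsilon))$ queries suffice for some $\alpha>0$ that does not depend on $\varepsilon$.

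We answer this question in the negative and identify the rate that replaces $d\log(1/\varepsilon)$. A steep direction of $f$ can hide a shallow one inside the permitted error. An algorithm must then solve a new problem in the steep direction each time it wants information about the shallow one. This effect can be repeated at several scales, and the costs of the scales multiply.

**Contribution:** We prove a lower bound for all randomized algorithms and give two deterministic algorithms that match it. In fixed dimension and at a small fixed error level, the complexity is $\Theta(\log^d(1/\varepsilon))$. At error level $\varepsilon^a$, the exponent of $\log(1/\varepsilon)$ rises by one each time $a$ falls below one of $1/2,1/4,1/6,\dots$, until it reaches $d$.

**Paper Organization:** Section 2 defines the model. Section 3 presents the algorithms and the idea behind the hard functions. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the appendices.

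## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The letters $C$ and $C_0$ denote absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Let $\mathcal F_d$ be the class of convex $1$-smooth functions on $\mathbb R^d$ that have a minimizer in the unit ball, and let $f^*=\min f$. For smoothness $L$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(LR^2)$. Throughout, $\alpha,\varepsilon\in(0,1)$.

**Definition 1 (Relative-Error Oracle).** An $\alpha$-oracle for $f$ answers each query $x\in\mathbb R^d$ with a vector $g$ satisfying (1). The answer may depend on the whole history. Function values are not provided.

**Definition 2 (Query Complexity).** $N(d,\alpha,\varepsilon)$ is the least $N$ for which some randomized algorithm has the following property. For every $f\in\mathcal F_d$ and every $\alpha$-oracle, it makes at most $N$ queries and, with probability at least $2/3$, outputs $\hat x$ with $f(\hat x)-f^*\le\varepsilon$.

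Only queries are counted. They may be arbitrary points, and no span condition is imposed.

**Definition 3 (Moreau Envelope).** For $\lambda>0$, the envelope of $f$ is
$$
f_\lambda(c)=\min_x\Big\{f(x)+\frac\lambda2\|x-c\|^2\Big\}.
$$
The minimizer is the proximal point of $c$.

The standard facts that we use are collected in Appendix A.

## 3 Methodology

Section 3.1 gives a recursion on the smoothness constant, and Section 3.2 gives a recursion on the dimension. Section 3.3 explains why their multiplicative cost cannot be avoided.

### 3.1 Nested Cutting Planes with Re-centered Penalties

Let $f$ be $L$-smooth, and add the penalty $\frac\lambda2\|x-c\|^2$ with $\lambda=\alpha^2L$. The noisy gradient of the penalized function then gives a valid cut everywhere except very near the proximal point. Algorithm 1 uses these cuts to locate that point. As it has no function values with which to select a good query, it averages the queries by an accuracy certificate in the sense of Nemirovski et al. [12].

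---
**Algorithm 1. PROCUT:** **PRO**ximal step by **CUT**ting planes

**Input:** an $\alpha$-oracle $\mathcal O$, smoothness $L$, error level $\alpha\le1/2$, center $c$

1. Set $\lambda=\alpha^2L$ and $g_0=\mathcal O(c)$. If $g_0=0$, return $c$.
2. Set $R_0=2\|g_0\|/\lambda$ and $J=\lceil3d\log(288\alpha^{-8})\rceil$. Let $P_0$ be the ball of radius $2R_0$ about $c$.
3. For $t=1,\dots,J$, let $x_t$ be the centroid of $P_{t-1}$, and set
$$s_t=\mathcal O(x_t)+\lambda(x_t-c),\qquad P_t=\{z\in P_{t-1}:\langle s_t,z-x_t\rangle\le0\}.$$
4. Choose a probability vector $\xi$ minimizing $\max_{\|z-c\|\le R_0}\sum_t\xi_t\langle s_t,x_t-z\rangle$.
5. Return $\bar x=\sum_t\xi_tx_t$.

---

We will show that $\lambda(c-\bar x)$ approximates $\nabla f_\lambda(c)$ with relative error at most $2\alpha$. One layer thus multiplies the smoothness constant by $\alpha^2$, preserves the minimizers, and only doubles the error. Algorithm 2 stacks $k$ layers. Each query made by one layer becomes the center of the penalty in the layer below.

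---
**Algorithm 2. NEST:** **N**ested **E**nvelope **ST**ack

**Input:** an $\alpha$-oracle $\mathcal O_0$ for $f\in\mathcal F_d$, depth $k$ with $2^k\alpha\le1$

1. Set $\alpha_j=2^j\alpha$, $L_0=1$ and $L_{j+1}=\alpha_j^2L_j$.
2. For $0\le j<k$, define $\mathcal O_{j+1}(c)=L_{j+1}\big(c-\mathrm{PROCUT}(\mathcal O_j,L_j,\alpha_j,c)\big)$.
3. Set $x=0$. For $j=k-1,\dots,0$, replace $x$ by $\mathrm{PROCUT}(\mathcal O_j,L_j,\alpha_j,x)$.
4. Return $x$.

---

Envelopes and proximal steps are classical [13, 14]. The device of wrapping a solver in a re-centered quadratic penalty so that it withstands more corruption was used for robust regression by Fan et al. [15].

### 3.2 Recursive Slicing in Fixed Dimension

For fixed $\alpha$, NEST cannot be made arbitrarily deep, so we recurse on the dimension instead. Cutting a box after solving a problem on one of its slices is the idea of Nesterov's dichotomy method and its multidimensional extension [16, 17].

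Two features adapt this idea to relative errors. All sides of the search region shrink together, so a small angular error in a cut stays harmless. Also, a subproblem stops as soon as its remaining gradient is comparable to the noise.

Let $B$ be an axis-parallel box, $p\in B$ and $g\in\mathbb R^d$. Coordinate $l$ is *blocked* in $B$ if $g_l(x_l-p_l)\ge0$ for all $x\in B$. Let $\mathrm{res}_B(p,g)$ be the largest $|g_l|$ among unblocked coordinates, or $0$ if there are none. Write $\Pi_B$ for the projection onto $B$, and put
$$
K=18d,\qquad \tau=\varepsilon K^{-d-2},\qquad e(g)=2\alpha\|g\|+\tau .
$$

---
**Algorithm 3. SLICE**

**Input:** a box $B\subseteq[-2,2]^d$ with exactly $j$ sides of positive length

1. Let $c$ be the center of $B$, and set $r=2$.
2. While $r\sqrt d>\tau$:
   - Set $v=0\in\mathbb R^d$.
   - For each side $i$ of positive length, let $B'=\{x\in B:\|x-c\|_\infty\le2r,\ x_i=c_i\}$ and $(p,g)=\mathrm{SLICE}(B')$. If $\mathrm{res}_B(p,g)\le K^je(g)$, return $(p,g)$. Otherwise set $v_i=\operatorname{sign}(g_i)$.
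   - Replace $c$ by $\Pi_B(c-rv/4)$, and then $r$ by $3r/4$.
3. Query $g=\mathcal O(c)$ and return $\big(\Pi_B(c-r\operatorname{sign}(g)),\,g\big)$.

---

The final output is the point returned by $\mathrm{SLICE}([-2,2]^d)$.

### 3.3 Relationship Between Relative Error and Nested Search

Consider a valley in the plane whose walls are more than $1/\alpha$ times as steep as its floor. On a wall, the oracle may erase the slope along the valley. To see that slope, an algorithm must first find the floor by bisection.

Now let the floor wind randomly with a tiny amplitude. A quadratic term keeps the function convex, yet finding the floor at one place says little about its position elsewhere. Each step of the search along the valley therefore needs a new bisection across it. A similar mechanism underlies the two-dimensional lower bound of Etessami et al. [18] for Tarski fixed points.

We realize this mechanism with smooth convex functions and at any depth. Multiplying a slope by $1/\alpha$ at a fixed height multiplies the curvature by $\alpha^{-2}$. This is the factor that one layer of NEST removes, which is why the upper and lower bounds have the same thresholds.

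## 4 Theoretical Analysis

We begin with the guarantees for the two algorithms.

**Theorem 1.** *Let $k\ge1$ be an integer. If $\alpha\le2^{-k}\varepsilon^{1/(2k)}$, then NEST gives*
$$
N(d,\alpha,\varepsilon)\le\Big(Cd\Big(k+\frac{\log(1/\varepsilon)}k\Big)\Big)^k .
$$

**Theorem 2.** *If $\alpha\le(18d)^{-d-2}$, then SLICE gives*
$$
N(d,\alpha,\varepsilon)\le\Big(Cd\big(\log(1/\varepsilon)+d\log 2d\big)\Big)^d .
$$

With $k=1$, Theorem 1 keeps the exact-gradient rate up to $\alpha=\sqrt\varepsilon/2$. Each further layer tolerates a larger error at the price of another factor $d\log(1/\varepsilon)$. The next theorem shows that this price must be paid.

**Theorem 3.** *Let $1\le k\le d$ be integers, $m=\lfloor d/k\rfloor$ and $n\ge C_0d^4$. If $\varepsilon\le\alpha^{2(k-1)}n^{-19k}$, then*
$$
N(d,\alpha,\varepsilon)\ge\Big(\frac{m\log n}{8\log 4m}\Big)^k .
$$
*This holds even for oracles whose answer is a fixed function of the query.*

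Together, these bounds describe the high-accuracy regime.

**Theorem 4.**

1. *Fix $d$ and $\alpha\in(0,1)$. As $\varepsilon\to0$, $N(d,\alpha,\varepsilon)=\Omega(\log^d(1/\varepsilon))$. If $\alpha\le(18d)^{-d-2}$, then $N(d,\alpha,\varepsilon)=\Theta(\log^d(1/\varepsilon))$.*
2. *Fix $a>0$ such that $1/(2a)$ is not an integer. There is a constant $C_a$ such that, for all $d$ and all $\varepsilon\le(2d)^{-C_a}$,*
$$
\frac1{C_a}\Big(\frac{d\log(1/\varepsilon)}{\log 2d}\Big)^k\le N(d,\varepsilon^a,\varepsilon)\le C_a\big(d\log(1/\varepsilon)\big)^k,
\qquad k=\min\Big\{d,\Big\lceil\frac1{2a}\Big\rceil\Big\}.
$$
3. *If $\varepsilon\le(\alpha/2d)^{Cd}$, then $N(d,\alpha,\varepsilon)\ge2^d$.*

Part 1 rules out a $\mathrm{poly}(d,\log(1/\varepsilon))$ algorithm for every error level $\alpha(d)>0$, however small. Part 2 shows that for $d\ge2$ the exponent $1/2$ is the threshold for keeping the exact-gradient rate.

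## 5 Conclusion

Relative gradient error turns the logarithmic rate of cutting-plane methods into a power of a logarithm. That power counts the scales that the error can hide from one another, and it is capped by the dimension.

Two gaps remain. The bounds in Theorem 4(2) differ by a factor $(\log 2d)^k$. In fixed dimension, the lower bound holds for every $\alpha\in(0,1)$, but the matching upper bound is proved only for $\alpha\le(18d)^{-d-2}$. It would also be interesting to study errors that are relative in each coordinate separately, which our lower bound does not cover.

## Appendix A. Standard Tools

We use three classical facts.

- **Smoothness** [19, Theorem 2.1.5]. A differentiable convex $f$ is $L$-smooth if and only if $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac L2\|h\|^2$ for all $x,h$. In that case $\langle\nabla f(x)-\nabla f(p),x-p\rangle\ge\|\nabla f(x)-\nabla f(p)\|^2/L$.
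- **Envelopes** [13]. For differentiable convex $f$, the envelope $f_\lambda$ is convex and $\lambda$-smooth, with the same minimizers and minimum value as $f$. If $p$ is the proximal point of $c$, then $\nabla f_\lambda(c)=\lambda(c-p)=\nabla f(p)$.
- **Centroids** [20]. A halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

The next lemma is a form of the certificate argument of [12].

**Lemma 1.** *Suppose that $\|s_t\|\le S$ for all $t$ in Algorithm 1. Then every $z$ with $\|z-c\|\le R_0$ satisfies*
$$
\sum_t\xi_t\langle s_t,x_t-z\rangle\le2R_0Se^{-J/(3d)} .
$$

*Proof.* If some $s_t$ is zero, the minimum in step 4 is at most $0$. Otherwise,
$$
\mathrm{vol}(P_J)\le(1-1/e)^J\mathrm{vol}(P_0)<e^{-J/3}\mathrm{vol}(P_0).
$$
Put $\nu=2R_0e^{-J/(3d)}\le R_0$. The ball of radius $\nu$ about $z$ lies in $P_0$ and has larger volume than $P_J$. Some cut therefore removes a point of this ball, which gives $\min_t\langle s_t,x_t-z\rangle\le\nu S$. This holds for every $z$ with $\|z-c\|\le R_0$, so the minimax theorem gives the claim. ∎

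## Appendix B. Proofs for NEST and SLICE

### B.1 Proof of Theorem 1

**Lemma 2.** *Let $f$ be convex and $L$-smooth with minimum value $f^*$. Let $\alpha\le1/2$ and $\lambda=\alpha^2L$. Then the output of PROCUT satisfies*
$$
\|\lambda(c-\bar x)-\nabla f_\lambda(c)\|\le2\alpha\|\nabla f_\lambda(c)\|,
\qquad f(\bar x)-f^*\le6\,(f_\lambda(c)-f^*).
$$

*Proof.* If $g_0=0$, then $c$ minimizes $f$ and both claims hold. Otherwise, let $p$ be the proximal point of $c$, and put $G=\|\nabla f(p)\|=\lambda\|c-p\|$.

Monotonicity of $\nabla f$ and the identity $c-p=\nabla f(p)/\lambda$ give
$$
G\le\|\nabla f(c)\|\le2\|g_0\|=\lambda R_0 ,
$$
so $\|p-c\|\le R_0$. Smoothness gives $\|\nabla f(c)\|\le G+LG/\lambda\le2G/\alpha^2$, so $R_0\le6G/(\alpha^2\lambda)$. Since $\lambda\le L/4$, we also have
$$
\|s_t\|\le\tfrac32(\lambda R_0+2LR_0)+2\lambda R_0\le4LR_0 .
$$
By Lemma 1 and the choice of $J$,
$$
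\sum_t\xi_t\langle s_t,x_t-p\rangle\le\frac{288\,G^2}{\alpha^6\lambda}e^{-J/(3d)}\le\frac{\alpha^2G^2}\lambda. \tag{2}
$$

Put $r_t=\|x_t-p\|$ and $\Delta_t=\|\nabla f(x_t)-\nabla f(p)\|$. The vector $s_t$ equals $\nabla f(x_t)-\nabla f(p)+\lambda(x_t-p)$ plus an error of norm at most $\alpha(G+\Delta_t)$. Hence
$$
\langle s_t,x_t-p\rangle\ge\frac{\Delta_t^2}L+\lambda r_t^2-\alpha(G+\Delta_t)r_t\ge\frac34\lambda r_t^2-\alpha Gr_t ,
$$
where we used $\Delta_t^2/L-\alpha\Delta_tr_t\ge-\alpha^2Lr_t^2/4$.

Let $\bar r=\sum_t\xi_tr_t$. Jensen's inequality and (2) give $\frac34\lambda\bar r^2-\alpha G\bar r\le\alpha^2G^2/\lambda$. Therefore $\|\bar x-p\|\le\bar r\le2\alpha G/\lambda$, which is the first claim.

For the second claim, smoothness gives
$$
f(\bar x)\le f(p)+G\bar r+\tfrac L2\bar r^2\le f(p)+3G^2/\lambda .
$$
It remains to note that $f_\lambda(c)=f(p)+G^2/(2\lambda)$ and $f(p)\ge f^*$. ∎

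*Proof of Theorem 1.* An oracle with a smaller error level also has every larger one, so we may take $\alpha=2^{-k}\varepsilon^{1/(2k)}$. Let $F_0=f$, and let $F_{j+1}$ be the envelope of $F_j$ with parameter $L_{j+1}$. Since $\alpha_j\le1/2$ for $j<k$, Lemma 2 shows by induction that $\mathcal O_j$ is an $\alpha_j$-oracle for the $L_j$-smooth function $F_j$.

All the $F_j$ have the same minimizers, so $F_k(0)-f^*\le L_k/2$, where $L_k=2^{k(k-1)}\alpha^{2k}$. Applying the second claim of Lemma 2 at each of the $k$ updates in step 3 gives
$$
f(x)-f^*\le\tfrac12\,6^k\,2^{k(k-1)}\alpha^{2k}\le(2^k\alpha)^{2k}=\varepsilon .
$$
Each run of PROCUT makes at most $Q=1+\lceil3d\log(288\alpha^{-8})\rceil$ calls to its input oracle. The total number of queries is at most $Q+\dots+Q^k\le2Q^k$, and $Q=O\big(d(k+k^{-1}\log(1/\varepsilon))\big)$. ∎

### B.2 Proof of Theorem 2

Call a pair $(p,g)$ *valid* if $\|g-\nabla f(p)\|\le e(g)$. An oracle answer $g$ at $c$ has error at most $\alpha\|g\|/(1-\alpha)\le2\alpha\|g\|$. Thus $(p,g)$ is valid whenever $\|p-c\|\le\tau$.

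**Lemma 3.** *If $B$ has $j$ sides of positive length, then $\mathrm{SLICE}(B)$ returns a valid pair $(p,g)$ with $p\in B$ and $\mathrm{res}_B(p,g)\le K^je(g)$.*

*Proof.* We use induction on $j$. A pair returned in step 2 has the required properties by the induction hypothesis and the stopping test.

Fix a minimizer $x^\circ$ of $f$ on $B$. We show that each completed round preserves the invariant $\|c-x^\circ\|_\infty\le r$. The invariant holds initially, and it is trivial if $j=0$.

Consider a side $i$ whose pair $(p,g)$ fails the stopping test. Put $\sigma=K^{j-1}e(g)$ and $t_l=g_l(x^\circ_l-p_l)$. By induction, the pair is valid and $\mathrm{res}_{B'}(p,g)\le\sigma$. Also, $\|x^\circ-p\|_\infty\le3r$, and convexity gives $\langle\nabla f(p),x^\circ-p\rangle\le0$. For $l\ne i$, the number $x_l^\circ$ lies in the $l$th side of $B'$, so $t_l\ge0$ if $l$ is blocked in $B'$. It follows that
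$$
\sum_lt_l\le3dr\sigma,\qquad t_l\ge-3r\sigma\quad(l\ne i). \tag{3}
$$

Suppose that $|g_i|<12d\sigma$. Since the test failed, some $l\ne i$ is unblocked in $B$ and has $|g_l|>18d\sigma$. This coordinate must be blocked in $B'$, so $p_l=c_l-2r\operatorname{sign}(g_l)$ and $t_l>18dr\sigma$. Since $p_i=c_i$, we have $t_i\ge-12dr\sigma$. The sum of all the terms then exceeds $(18-12-3)dr\sigma$, contradicting (3).

Thus $|g_i|\ge12d\sigma$. By (3), $t_i\le6dr\sigma$, and so
$$
\operatorname{sign}(g_i)(x_i^\circ-c_i)\in[-r,r/2].
$$
The updated coordinate is therefore within $3r/4$ of $x_i^\circ$, and projection does not increase this distance. This proves the invariant.

In step 3, both $x^\circ$ and the returned point $p$ are within $r\sqrt d\le\tau$ of $c$. Hence $(p,g)$ and $(x^\circ,g)$ are valid. If $g_l>e(g)$, then $\partial_lf(x^\circ)>0$, so $x_l^\circ$ is the lower end of the $l$th side of $B$. Since $c_l-r\le x_l^\circ$, the coordinate $p_l$ is that same end, and $l$ is blocked. The case $g_l<-e(g)$ is symmetric. Thus $\mathrm{res}_B(p,g)\le e(g)$. ∎

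*Proof of Theorem 2.* Let $(p,g)=\mathrm{SLICE}([-2,2]^d)$ and $\sigma=K^de(g)$. Let $x^*$ be a minimizer in the unit ball.

A blocked coordinate satisfies $g_l(x_l^*-p_l)\ge|g_l|$. An unblocked one satisfies $g_l(x_l^*-p_l)\ge-3\sigma\ge|g_l|-4\sigma$. Validity and convexity give $\langle g,x^*-p\rangle\le3d\sigma$. Therefore
$$
\|g\|\le\|g\|_1\le7d\sigma=7dK^d(2\alpha\|g\|+\tau).
$$
The assumption on $\alpha$ gives $14dK^d\alpha\le1/2$, so $\|g\|\le14dK^d\tau$. Consequently,
$$
f(p)-f^*\le3\sqrt d\,(2\|g\|+\tau)\le87d^2K^d\tau\le\varepsilon .
$$
Each call has at most $I=O(\log(1/\varepsilon)+d\log2d)$ rounds. The query counts satisfy $Q_0=1$ and $Q_j\le jIQ_{j-1}+1$, so $Q_d\le(2dI)^d$. ∎

## Appendix C. Proofs of the Lower Bounds

We prove Theorem 3 in Sections C.1–C.4. Take $C_0\ge2^{32}$ sufficiently large, and put
$$
D=km,\qquad w=n^{-6},\qquad \rho=n^{-7},\qquad T=\frac{m\log n}{2\log4m}.
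$$
Then $T\ge8$ and $4T+1\le n/2$. Our functions ignore the last $d-D$ coordinates, and the oracle returns zero in them, so we work in $\mathbb R^D$. Superscripts on vectors and fields index levels.

### C.1 Two Building Blocks

**A smoothed norm.** For $r\in\mathbb R^m$, let
$$
H(r)=\max_{\|u\|_1\le1}\Big\{\langle u,r\rangle-\frac w2\|u\|^2\Big\}.
$$
This function is convex and $(1/w)$-smooth. Its gradient is the maximizer $u$, which is the projection of $r/w$ onto the unit $\ell_1$ ball. Thus $u_l=\operatorname{sign}(r_l)(|r_l|-\theta)_+/w$ for some $\theta\ge\max\{0,\|r\|_\infty-w\}$. This has two consequences.

- **(H1)** We have $u_lr_l\ge0$ for every $l$. If $\|r\|_\infty\ge w$, then $\|u\|_1=1$.
- **(H2)** If $|r_l|\le\|r\|_\infty-w$ for all $l$ outside a set $E$, then $u$ is supported on $E$ and is determined by $(r_l)_{l\in E}$.

**A random field.** Choose a $C^2$ function $\beta:\mathbb R\to[0,1]$ that has compact support in $(0,1)$, equals $1$ on $[\frac1{2D+2},1-\frac1{2D+2}]$, and satisfies $|\beta'|=O(D)$ and $|\beta''|=O(D^2)$. We use the familiar $D+1$ diagonally shifted grids (see, e.g., [21]). Define
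$$
\chi_v(z)=\prod_{l=1}^D\beta(z_l-v_l),\qquad v\in\bigcup_{t=0}^D\Big(\mathbb Z^D+\frac t{D+1}\mathbf 1\Big).
$$
Each support has $\ell_\infty$ diameter at most $1$, and each point lies in at most $D+1$ supports.

Moreover, every $z$ has $\chi_v(z)=1$ for some $v$. Indeed, each coordinate of $z$ is at distance less than $\frac1{2D+2}$ from $\mathbb Z+\frac t{D+1}$ for at most one $t$, and there are more shifts than coordinates.

Define $\psi:\mathbb R^D\to\mathbb R^m$ by $\psi_l(z)=\sum_v\chi_v(z)S_{v,l}$, where the coefficients $S_{v,l}$ are independent and uniform on $[-1/n,1/n]$. Since $n\ge C_0D^4$, every realization satisfies
$$
|\psi_l|\le\frac{D+1}n,\qquad\|\nabla\psi_l\|_1\le1,\qquad\|\nabla^2\psi_l\|_{\rm op}\le1 . \tag{4}
$$
In particular, $\|\psi(z)\|_1\le1/4$.

### C.2 The Hard Function and Its Oracle

Let $\psi^1,\dots,\psi^k$ be independent copies of $\psi$. Write $y=(y^1,\dots,y^k)$ with $y^i\in\mathbb R^m$, and define
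$$
Z_iy=(\rho^{-(i-1)}y^1,\dots,\rho^{-1}y^{i-1},0,\dots,0)\in\mathbb R^D,
\qquad r^i=y^i-\psi^i(Z_iy).
$$
In particular, $Z_1=0$. We say that level $i$ is *solved* at $y$ if $\|r^i\|_\infty<w$. Put
$$
\omega_i=(\rho^2/4)^{i-1},\qquad M_i=(n/\alpha)^{i-1},\qquad\Lambda=\frac{4m}w\cdot\frac{M_k^2}{\omega_k}.
$$
The hard function is
$$
f(x)=\frac{\Phi(y)}\Lambda,\qquad
\Phi(y)=\sum_{i=1}^k\omega_i\Big(\frac12\|y^i\|^2+H(r^i)\Big),\qquad y^i=\frac{M_i}{\omega_i}x^i .
$$

Let $u^i=\nabla H(r^i)$ and $b^i=\sum_lu^i_l\nabla\psi^i_l(Z_iy)$. Then $\|b^i\|\le1$ by (4). Writing $b^{ij}$ for the $j$th block of $b^i$, the chain rule gives
$$
\nabla_{x^j}f(x)=\frac{M_j}\Lambda\Big(y^j+u^j-\sum_{i>j}(\rho/4)^{i-j}b^{ij}\Big). \tag{5}
$$

The oracle finds the largest unsolved level $j$, with $j=0$ if all levels are solved. It returns the exact blocks (5) with indices at least $j$. In each block $i<j$, it returns only $M_iy^i/\Lambda$.

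Thus, given the query, the answer is determined by $j$, by $u^j$ if $j\ge1$, and by the pairs $(u^i,b^i)$ with $i>j$.

**Lemma 4.** *For every realization of the fields, $f\in\mathcal F_D$ and the oracle satisfies (1). If $f(x)-f^*\le\alpha^{2(k-1)}n^{-19k}$, then $\|r^1\|_\infty<2w$.*

*Proof.* Write $\|y\|_\omega^2=\sum_j\omega_j\|y^j\|^2$. Since $\omega_i\rho^{-2(i-j)}=4^{-(i-j)}\omega_j$, we have
$$
\sum_i\omega_i\|Z_iy\|^2\le\tfrac13\|y\|_\omega^2 . \tag{6}
$$

*Convexity.* For $\|u\|_1\le1$, the function $\frac12\|z\|^2-\langle u,\psi^i(z)\rangle$ is convex by (4). Taking the maximum in the definition of $H$ shows that $H(r^i)+\frac12\|Z_iy\|^2$ is convex in $y$. By (6), $\Phi-\frac13\|\cdot\|_\omega^2$ is convex. Hence $\Phi$ has a unique minimizer $y_*$, and
$$
\Phi(y)-\Phi(y_*)\ge\tfrac13\|y^1-y^1_*\|^2 . \tag{7}
$$

*Smoothness.* An increment $h$ of $y$ changes $r^i$ by at most $\|h^i\|+\sqrt m\|Z_ih\|$ in norm. By (4) and the smoothness of $H$, the term $H(r^i)$ exceeds its linearization in $y$ by at most
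$$
\frac1w\|h^i\|^2+\Big(\frac mw+\frac12\Big)\|Z_ih\|^2 .
$$
Summing and using (6), $\Phi$ exceeds its linearization by at most $(2m/w)\|h\|_\omega^2$. If $h$ corresponds to an increment $h'$ of $x$, then $\|h\|_\omega^2\le(M_k^2/\omega_k)\|h'\|^2$. Thus $f$ is $1$-smooth.

*Relative error.* Suppose that level $j$ is unsolved. By (H1),
$$
\|y^j+u^j\|_1\ge\sum_l\operatorname{sign}(u_l^j)\big(r_l^j+\psi_l^j(Z_jy)+u_l^j\big)\ge1-\tfrac14 .
$$
The sum in (5) has norm at most $\rho$. Therefore
$$
\|\nabla f(x)\|\ge\frac{M_j}\Lambda\Big(\frac3{4\sqrt m}-\rho\Big)\ge\frac{M_j}{2\sqrt m\,\Lambda}. \tag{8}
$$
If $j$ is the largest unsolved level, the oracle's error is at most
$$
\sum_{i<j}\frac{2M_i}\Lambda\le\frac{4\alpha M_j}{n\Lambda}\le\alpha\|\nabla f(x)\| .
$$
If all levels are solved, the answer is exact.

*Location of the minimizer.* By (8), all levels are solved at $y_*$. Hence $\|y_*\|\le\sqrt D\,(w+(D+1)/n)\le1$. Since $\omega_i\le M_i$, the minimizer of $f$ also lies in the unit ball.

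*Accuracy.* We have
$$
\frac{w^2}{3\Lambda}=\frac{\alpha^{2(k-1)}}{12m\,n^{18}(4n^{16})^{k-1}}\ge\alpha^{2(k-1)}n^{-19k}.
$$
The assumed accuracy and (7) therefore give $\|y^1-y_*^1\|\le w$. Since $\|y_*^1-\psi^1(0)\|_\infty<w$, the last claim follows. ∎

### C.3 A Search Game for One Level

The following game discloses at least as much about one field $\psi$ as the oracle does. All distances in Sections C.3 and C.4 are measured in $\ell_\infty$.

A player submits *probes* $(z,\eta)\in\mathbb R^D\times\mathbb R^m$. The residual of a probe is $r=\eta-\psi(z)$, and the probe is a *hit* if $\|r\|_\infty<2w$.

To *expose* coordinate $l$ at $z$ is to disclose every $S_{v,l}$ for which the support of $\chi_v$ meets the ball of radius $1$ about $z$. These supports lie within distance $2$ of $z$. At a probe, coordinate $l$ is *old* if it was exposed at an earlier probe whose $z$-part is within distance $2$. Otherwise it is *new*. If $l$ is new, no coefficient $S_{v,l}$ with $\chi_v(z)\ne0$ has been disclosed.

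The response to a probe first exposes all old coordinates at $z$. Let $\mu$ be the largest $|r_l|$ among them, with $\mu=0$ if there are none, and let
$$
A=\{l\text{ new}:|r_l|\ge\|r\|_\infty-3w\}.
$$
The response then takes one of two forms.

- **(a)** If $A=\{l\}$ and $|r_l|>\mu+3w$, the player receives the label $(l,\operatorname{sign}r_l)$.
- **(b)** Otherwise, the player receives the label $A$, and each coordinate in $A$ is exposed at $z$. Each of these $|A|$ exposures is called a *discovery*.

At a hit, case (b) applies and all $m$ coordinates are exposed.

**Lemma 5.** *Let $(z',\eta')$ be within distance $w/2$ of a probe, and put $r'=\eta'-\psi(z')$. The response to the probe determines $\nabla H(r')$ and whether $\|r'\|_\infty<w$. If $\|r'\|_\infty<w$, then the probe is a hit, and the response also determines every $\nabla\psi_l(z')$.*

*Proof.* By (4), $\|r'-r\|_\infty\le w$.

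In case (a), $|r_l|>3w$, and $|r_l|$ exceeds every other $|r_{l'}|$ by more than $3w$. Thus $\|r'\|_\infty>w$, and (H1) and (H2) show that $\nabla H(r')$ is $\operatorname{sign}(r_l)$ times the $l$th basis vector.

In case (b), every coordinate not exposed at the probe satisfies
$$
|r_l'|<\|r\|_\infty-2w\le\|r'\|_\infty-w .
$$
The exposed coordinates therefore determine $\|r'\|_\infty$ and, by (H2), $\nabla H(r')$.

Finally, $\|r'\|_\infty<w$ implies $\|r\|_\infty<2w$. The probe is then a hit, so $\psi$ is known on a neighborhood of $z'$. ∎

A *strategy* is a deterministic rule that maps the responses so far to the next probe. We extend it arbitrarily to impossible histories and beyond its last probe.

**Lemma 6.** *For every strategy, the following holds with probability at least $1-2/\sqrt n$. For all $t$ and $s$, if the first $t$ probes include $s$ hits whose $z$-parts are pairwise more than $4T$ apart, then $t\ge sT/2$.*

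*Proof.* **Step 1: discoveries are rare.** Let $h_t$ be the number of discoveries in the first $t$ probes.

Fix a sequence $\sigma$ of $t$ labels. In the *forced run*, the player receives these labels whether or not they are correct, together with the true coefficients for all exposures that they prescribe. The true run has label sequence $\sigma$ exactly when all labels in the forced run are correct.

In the forced run, the choice of which coefficients to disclose depends only on coefficients already disclosed. Conditionally on those, the undisclosed coefficients are therefore still independent and uniform.

Consider a step whose forced label is a nonempty set $A$. We may assume that its coordinates are new, since otherwise the label is incorrect. Condition on the past and on the old coordinates exposed at this step. The variables $r_l$, $l\in A$, are independent. Each has density at most $n/2$, because some $\chi_v(z)$ equals $1$. Thus each $|r_l|$ has density at most $n$.

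If $A=\{l\}$, a correct label requires $\big||r_l|-\mu\big|\le3w$. If $|A|\ge2$, it requires all $|r_l|$, $l\in A$, to lie within $3w$ of the first of them. In both cases, the necessary condition has conditional probability at most
$$
(6wn)^{\max\{1,|A|-1\}}\le(6wn)^{|A|/2}.
$$
Each such condition is determined by the coefficients disclosed by the end of its step, so these bounds multiply. A sequence $\sigma$ that prescribes $h$ discoveries thus occurs in the true run with probability at most $(6wn)^{h/2}$.

There are $2m$ labels of type (a), and one label of type (b) for each subset of $\{1,\dots,m\}$. Summing over $\sigma$ and using $w=n^{-6}$ gives
$$
\mathbb E\,n^{h_t}\le\Big(2m+\big(1+n\sqrt{6wn}\big)^m\Big)^t\le(4m)^t .
$$
Put $q=T/m=\log n/(2\log4m)$. Markov's inequality gives $\Pr(h_{\lfloor qh\rfloor}\ge h)\le n^{-h/2}$ for every integer $h\ge1$. A union bound shows that, with probability at least $1-2/\sqrt n$,
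$$
h_t\le t/q\qquad\text{for all }t. \tag{9}
$$

**Step 2: separated hits need many probes.** Consider one of the $s$ hits and a coordinate $l$. Each exposure of $l$ is either a discovery or lies within distance $2$ of an earlier exposure of $l$. Tracing backwards gives a chain of distinct probes from the hit to a discovery of $l$, in which consecutive $z$-parts are at most $2$ apart.

If each of the $m$ chains has at most $T$ links, the closed ball of radius $2T$ about the hit's $z$-part contains $m$ discoveries. Otherwise, it contains the $z$-parts of more than $T$ probes. The $s$ balls are disjoint. By (9),
$$
s\le\frac{h_t}m+\frac tT\le\frac{2t}T . \qquad ∎
$$

### C.4 Proof of Theorem 3

Run an algorithm on the random function and oracle of Section C.2. Say that a query $y$ *reaches* level $i$ if levels $i+1,\dots,k$ are all solved at $y$. Every query reaches level $k$.

Whenever a query reaches level $i$, form the pair $(Z_iy,y^i)$. Declare it a level-$i$ probe if it is more than $w/2$ away from all earlier level-$i$ probes. Let $t_i$ be the number of these probes. At the end, append one additional level-$1$ probe $(0,\hat y^1)$, where $\hat y$ corresponds to the output $\hat x$.

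**Each level defines a strategy.** Fix $i$, and condition on the algorithm's random seed and on all fields other than $\psi^i$. These determine whether a query reaches level $i$.

If it does not, the oracle's answer does not involve $\psi^i$. If it does, its pair is within $w/2$ of a current or earlier level-$i$ probe. By Lemma 5, the response to that probe determines $u^i$ and whether level $i$ is solved. When level $i$ is solved, the response also determines $b^i$. This suffices to compute the oracle's answer.

The level-$i$ probes are therefore produced by a strategy in the game for $\psi^i$. By a union bound, the conclusion of Lemma 6 holds at all $k$ levels with probability at least $1-2k/\sqrt n$. Assume this event.

**The costs multiply.** Let $i\ge2$. A query that produces a level-$(i-1)$ probe reaches and solves level $i$. By Lemma 5, its level-$i$ pair is within $w/2$ of a level-$i$ hit.

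If $y$ and $\tilde y$ produce different level-$(i-1)$ probes, then
$$
\|Z_iy-Z_i\tilde y\|_\infty
=\frac1\rho\big\|(Z_{i-1}y,y^{i-1})-(Z_{i-1}\tilde y,\tilde y^{i-1})\big\|_\infty
>\frac w{2\rho}=\frac n2 .
$$
The $z$-parts of the associated hits are thus more than $n/2-w\ge4T$ apart. Lemma 6 gives
$$
t_i\ge\frac T2\,t_{i-1}.
$$

**Success requires a search at the first level.** If $f(\hat x)-f^*\le\varepsilon$, the appended probe is a hit by Lemma 4. Lemma 6 gives $t_1+1\ge T/2$, so $t_1\ge T/4$. The algorithm has then made at least $t_k\ge(T/4)^k$ queries.

An algorithm with fewer queries therefore succeeds with probability at most $2k/\sqrt n<2/3$, averaged over the fields. Its success probability is below $2/3$ for some fixed realization. Since $T/4=m\log n/(8\log4m)$, the theorem follows. ∎

### C.5 Proof of Theorem 4

*Part 1.* Apply Theorem 3 with $k=d$, $m=1$ and $n=(\alpha^{2(d-1)}/\varepsilon)^{1/(19d)}$. For fixed $d$ and $\alpha$, this choice is admissible for small $\varepsilon$, and $\log n=\Theta(\log(1/\varepsilon))$. The upper bound is Theorem 2.

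*Part 2.* Put $k_a=\lceil1/(2a)\rceil$ and $\delta=1-2a(k_a-1)>0$. Take $n=\varepsilon^{-\delta/(19k)}$. With $\alpha=\varepsilon^a$, we have $\alpha^{2(k-1)}n^{-19k}\ge\varepsilon$. If $C_a$ is large enough, then also $n\ge C_0d^4$. Since $m\ge d/(2k)$ and $\log4m\le2\log2d$, Theorem 3 gives the lower bound.

For the upper bound, suppose first that $k=k_a$. Then $a>1/(2k)$, so Theorem 1 applies once $\varepsilon$ is small in terms of $a$. Otherwise $k=d<k_a$. In that case $d$ is bounded in terms of $a$, and Theorem 2 applies once $\varepsilon$ is small in terms of $a$.

*Part 3.* Apply Theorem 3 with $k=d$, $m=1$ and $n=C_0d^4$. For a sufficiently large $C$, we have $(\alpha/2d)^{Cd}\le\alpha^{2(d-1)}n^{-19d}$. Since $n\ge2^{32}$, the base $\log n/(8\log4)$ is at least $2$. ∎
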